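# Limits of Rank Conditions for Uniqueness of Tensor Decompositions with Linearly Dependent Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PARALIND decomposition is a Candecomp/Parafac decomposition with prescribed linear dependencies among its loadings. The uniqueness conditions of Stegeman and Lam examine ranks of weighted sums of the slices of its $R_1\times R_2\times R_3$ core. We study how far such conditions can be improved when the scalar weights are replaced by $p\times q$ matrices. We work over the real or complex numbers, and assume that the component matrices and the three unfoldings of the core have full column rank. Let $n=R_2\le R_3$. We prove that $n\times q$ weights, with $q$ the integer nearest to $\sqrt2\,n$, give necessary and sufficient conditions for uniqueness and partial uniqueness of the first component matrix, however large $R_1$ and $R_3$ are. In the worst case the number of rows is optimal: for every $n\ge3$ we construct a unique and a nonunique decomposition whose ranks agree whenever $p<n$ or $q<n-1$. For every $R_1\ge3$ and $\varepsilon>0$, and infinitely many $n$, we also construct a decomposition whose first component matrix is unique, although all ranks with $p\le(1-1/R_1-\varepsilon)n$ are invariant under every nonsingular transformation of the first mode.

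**Key words.** PARALIND, CONFAC, tensor decomposition, uniqueness, matrix pencil, lower bound

**AMS subject classifications.** 15A69, 15A22, 16G20

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A Candecomp/Parafac (CP) decomposition writes a three-way array over $\mathbb F$ as a sum of $R$ outer products of vectors. Its value in data analysis comes largely from its uniqueness. The best known sufficient condition is that of Kruskal [14], which has been relaxed by Domanov and De Lathauwer [7] and by Lovitz and Petrov [16], among others.

In some applications the vectors satisfy known linear relations. This leads to the PARALIND decomposition of Bro et al. [5],

$$\underline X=\sum_{r=1}^R (A\Psi e_r)\circ(B\Phi e_r)\circ(C\Omega e_r),\tag{1.1}$$

where $e_r$ is the $r$th unit vector. The *component matrices* $A,B,C$ have $R_1,R_2,R_3$ columns and are unknown. The *constraint matrices* $\Psi,\Phi,\Omega$ have $R$ nonzero columns and are given. If all their columns are unit vectors, then (1.1) is a CONFAC decomposition [1]. See [9] for a survey.

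An *alternative* is a triple $(\bar A,\bar B,\bar C)$ that produces the same array with the same constraint matrices. We call $A$ *unique* if every $\bar A$ equals $A$ up to permutation and scaling of its columns. Given a partition of the columns into groups, we call $A$ *partially unique* if the groups of every $\bar A$ span the same subspaces as those of $A$, in some order.

The *core* of (1.1) is the array obtained when $A,B,C$ are identity matrices. Its mode-1 slices are the $R_2\times R_3$ matrices

$$H_j=\Phi\,\mathrm{diag}(\Psi^Te_j)\,\Omega^T,\qquad j=1,\dots,R_1.\tag{1.2}$$

As in the improved conditions of Stegeman and Lam [19], we make the following assumption throughout.

**Assumption 1.1.** The matrices $A,B,C$ have full column rank, and the mode-$i$ unfolding of the core has rank $R_i$ for $i=1,2,3$.

This implies that the constraint matrices have full row rank. Since modes 2 and 3 can be interchanged, we take $R_2\le R_3$. We write $m=R_1$ and $n=R_2$.

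Stegeman and de Almeida [18] derived uniqueness conditions from the ranks of the weighted sums $\sum_jd_jH_j$. Stegeman and Lam [19] improved them by using more of the information in these ranks. Their conditions are still not necessary, and their Example 2 needs a separate argument. Two further improvements suggest themselves. One may use the ranks of all weighted sums. One may also let the weights be $p\times q$ matrices $W_j$, and use

$$\rho_H(W)=\operatorname{rank}\,(H_1\otimes W_1+\dots+H_m\otimes W_m).\tag{1.3}$$

The closest earlier work on (1.3) is that of Derksen, Klep, Makam, and Volčič [6]. Building on a theorem of Auslander [2], they proved the two-sided version of a conjecture of Hadwin and Larson [12]. In particular, they showed that weights of size $n\times(mn-1)$ determine $H_1,\dots,H_m$ up to simultaneous equivalence. Bongartz and Friedland [4] discuss older related tests. In the other direction, the existence of uniform vector bundles that are not homogeneous [8] shows that scalar data can have more symmetry than the object they come from. We know of no earlier lower bound on the size of the weights needed to establish uniqueness in (1.1).

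In this paper we prove three results.

1. Weights with $n$ rows and about $\sqrt2\,n$ columns decide uniqueness and partial uniqueness of $A$ (Theorem 2.6). This size depends on neither $R_1$ nor $R_3$.
2. For every $n\ge3$, there is a CONFAC decomposition with $R_1=3$, $R_3=n+2$, and $2n+1$ terms in which $A$ is unique, but this cannot be inferred from weights with fewer than $n$ rows or fewer than $n-1$ columns. This remains true if all ranks in the other two modes are supplied as well (Theorem 3.2 and Corollary 3.4).
3. For every $m\ge3$ and $\varepsilon>0$, and infinitely many $n$, there is a decomposition in which $A$ is unique, while weights with at most $(1-1/m-\varepsilon)n$ rows exclude no nonsingular transformation of $A$ at all (Theorem 3.3).

Section 2 introduces the conditions with matrix weights and states when they become necessary. Section 3 contains the lower bounds, section 4 gives examples, and section 5 discusses what remains open. The longer proofs are in Appendices A–C.

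## 2. Rank conditions for PARALIND

### 2.1. Conditions with scalar weights

For an $m$-tuple $H$ of matrices of equal size and an $m\times m$ matrix $S$, define the tuple $S\cdot H$ by $(S\cdot H)_i=\sum_js_{ij}H_j$. We write $H\sim H'$ if there are nonsingular $P,Q$ with $H'_j=PH_jQ^T$ for all $j$. For the slices (1.2), the *ambiguity group* is

$$\mathcal S=\{S\in GL_m(\mathbb F):\ S\cdot H\sim H\}.$$

**Lemma 2.1.** *The first component matrices of the alternatives of* (1.1) *are exactly the matrices $AS$ with $S\in\mathcal S$.*

*Proof.* By Assumption 1.1, the mode-1 fibers of $\underline X$ span the column space of $A$. They lie in the column space of $\bar A$, so $\bar A=AS$ with $S$ nonsingular. Likewise, $\bar B=BP$ and $\bar C=CQ$; compare [19, Proposition 2.4]. Since $\underline X=\sum_j(Ae_j)\circ(BH_jC^T)$, such a triple is an alternative if and only if $H_i=P(S\cdot H)_iQ^T$ for all $i$. ∎

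A nonsingular matrix is *monomial* if it has one nonzero entry in each row and column. It is *block monomial* for a partition if it has one nonzero block in each block row and block column. Thus $A$ is unique if and only if all elements of $\mathcal S$ are monomial. It is partially unique if and only if they are all block monomial.

In our notation, the uniqueness condition of Stegeman and Lam reads as follows.

**Theorem 2.2** ([19, Theorem 2.3]). *The matrix $A$ is unique if, for all linearly independent $d_1,\dots,d_m\in\mathbb F^m$,*

$$\rho_H(d_j)=\rho_H(e_j)\ \text{ for all } j\quad\text{implies that each } d_j \text{ has one nonzero entry.}\tag{2.1}$$

### 2.2. Conditions with matrix weights

Equivalent tuples have the same function (1.3), and

$$\rho_{S\cdot H}(W)=\rho_H(S^T\cdot W).\tag{2.2}$$

The transformations that cannot be excluded by $p\times q$ weights therefore form the group

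$$\mathcal S_{p,q}=\{S\in GL_m(\mathbb F):\ \rho_H(S^T\cdot W)=\rho_H(W)\text{ for all }W\in(\mathbb F^{p\times q})^m\}.$$

We have $\mathcal S\subseteq\mathcal S_{p,q}$. Padding weights with zeros shows that $\mathcal S_{p,q}$ can only shrink when $p$ or $q$ grows. We say that *condition* $\mathrm U(p,q)$ holds if all elements of $\mathcal S_{p,q}$ are monomial.

**Proposition 2.3.** *Condition* (2.1) *implies $\mathrm U(p,q)$ for all $p,q\ge1$, and each $\mathrm U(p,q)$ implies that $A$ is unique.*

*Proof.* If $S\in\mathcal S_{1,1}$, then the vectors $d_j=S^Te_j$ satisfy the premise of (2.1), so $S$ is monomial. Now use $\mathcal S\subseteq\mathcal S_{p,q}\subseteq\mathcal S_{1,1}$. ∎

The next result shows that these conditions eventually become necessary. It is given in [6] with $mn-1$ columns, and we only need the following slightly weaker form.

**Theorem 2.4** ([6, Theorem 5.2]). *Let $H,H'$ be $m$-tuples of $n\times N$ matrices. If $\rho_H(W)=\rho_{H'}(W)$ for all $n\times mn$ weights, then $H\sim H'$.*

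We show that the number of columns need not depend on $m$ or $N$. Let $q_n$ be the smallest positive integer $q$ with $q(q+1)\ge2n^2$. For integers this inequality is equivalent to $(q+\frac12)^2>2n^2$, so $q_n$ is the integer nearest to $\sqrt2\,n$.

**Theorem 2.5.** *Let $H,H'$ be $m$-tuples of $n\times N$ matrices over $\mathbb F$. If $\rho_H(W)=\rho_{H'}(W)$ for all $n\times q_n$ weights over $\mathbb F$, then $H\sim H'$.*

*Proof.* See Appendix A. ∎

**Theorem 2.6.** *Under Assumption* 1.1, *we have $\mathcal S=\mathcal S_{n,q_n}$. Hence $A$ is unique if and only if $\mathrm U(n,q_n)$ holds. It is partially unique for a given partition if and only if all elements of $\mathcal S_{n,q_n}$ are block monomial.*

*Proof.* For $S\in\mathcal S_{n,q_n}$, use (2.2) and apply Theorem 2.5 to $H$ and $S\cdot H$. The other statements follow from Lemma 2.1. ∎

Like (2.1), condition $\mathrm U(p,q)$ can be expressed through the minors of finitely many matrices. Indeed, suppose $S$ is nonsingular and

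$$\rho_H(S^T\cdot W)\le\rho_H(W)\tag{2.3}$$

for all $p\times q$ weights. The linear bijection $\tau:W\mapsto S^T\cdot W$ then maps each algebraic set $\mathcal V_k=\{W:\rho_H(W)\le k\}$ into itself. The descending chain of algebraic sets $\tau^i\mathcal V_k$ stabilizes, so $\tau\mathcal V_k=\mathcal V_k$ for all $k$. Hence $S\in\mathcal S_{p,q}$. For fixed $W$, inequality (2.3) says that certain minors, which are polynomials in $S$, vanish. By Hilbert's basis theorem, finitely many $W$, depending on $H$, suffice.

## 3. Lower bounds for the size of the weights

We want lower bounds for every condition based on ranks, and not only for $\mathrm U(p,q)$. Define mode-2 and mode-3 rank functions as in (1.3), from the slices $\Omega\,\mathrm{diag}(\Phi^Te_j)\Psi^T$ and $\Psi\,\mathrm{diag}(\Omega^Te_j)\Phi^T$. We call two decompositions of the same size *$(p,q)$-indistinguishable* if they share the following data:

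- the mode-1 rank function on $p\times q$ weights;
- the mode-2 and mode-3 rank functions on weights of every size;
- the matrices $\Phi$ and $\Omega$, and the rank of every set of columns of $\Psi$.

The last item includes the k-ranks used in Kruskal-type conditions such as those of Guo et al. [11].

**Lemma 3.1.** *Let $S\in\mathcal S_{p,q}$. Replacing $\Psi$ by $S\Psi$ yields a $(p,q)$-indistinguishable decomposition. It satisfies Assumption* 1.1 *and has ambiguity group $S\mathcal SS^{-1}$.*

*Proof.* The new mode-1 slices are $S\cdot H$, so the first item follows from (2.2). In each of the other modes, all slices are multiplied on one side by the same nonsingular matrix, which changes no rank. The ranks of the unfoldings and of sets of columns of $\Psi$ are also unchanged. Finally, $(S'S)\cdot H\sim S\cdot H$ if and only if $(S^{-1}S'S)\cdot H\sim H$. ∎

### 3.1. The number of rows is optimal

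For $n\ge3$, consider the CONFAC decomposition

$$\underline X=\sum_{i=1}^n\big(a_1\circ b_i\circ c_i+a_2\circ b_i\circ c_{i+1}\big)+a_3\circ b_2\circ c_{n+2}.\tag{3.1}$$

It has $(R_1,R_2,R_3)=(3,n,n+2)$ and $R=2n+1$. Its slices are

$$H_1=[\,I_n\ \ 0\ \ 0\,],\qquad H_2=[\,0\ \ I_n\ \ 0\,],\qquad H_3=e_2e_{n+2}^T.$$

The three unfoldings of the core have ranks $3$, $n$, and $n+2$. Let

$$S_0=\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix}.$$

**Theorem 3.2.** *Let $n\ge3$, and let $A,B,C$ in* (3.1) *have full column rank.*

(i) *The group $\mathcal S$ contains all nonsingular diagonal matrices.*

(ii) *If $p<n$ or $q<n-1$, then $S_0\in\mathcal S_{p,q}$.*

(iii) *Condition $\mathrm U(n,n-1)$ holds.*

*Thus $A$ is unique, and $\mathrm U(p,q)$ holds if and only if $p\ge n$ and $q\ge n-1$.*

*Proof.* See Appendix B. ∎

### 3.2. Unique decompositions for which the ranks exclude nothing

In (3.1), small weights still exclude most transformations. The next result shows that they may exclude none. For large $m$, this can persist until $p$ is close to the value $n$ in Theorem 2.6.

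**Theorem 3.3.** *Let $m\ge3$ and $\varepsilon>0$. For infinitely many $n$, there is a PARALIND decomposition with real constraint matrices, $R_1=m$, and $R_2=n\le R_3$, which satisfies Assumption* 1.1 *and has the following properties.*

(i) *The group $\mathcal S$ consists of all monomial matrices. In particular, $A$ is unique.*

(ii) *For all $p\le(1-1/m-\varepsilon)n$ and all $q$, we have $\mathcal S_{p,q}=GL_m(\mathbb F)$.*

(iii) *Deleting one particular rank-1 term gives a decomposition with ambiguity group $GL_m(\mathbb F)$. This deletion does not change $\rho_H$ on the weights in* (ii).

*Proof.* See Appendix C. ∎

**Corollary 3.4.** (a) *If $p<n$ or $q<n-1$, then* (3.1) *is $(p,q)$-indistinguishable from a decomposition in which $A$ is not unique.*

(b) *For $p,q$ as in Theorem* 3.3(ii), *the decomposition of that theorem is $(p,q)$-indistinguishable from one in which $A$ is not partially unique for any partition into two or more groups.*

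*Proof.* For (a), apply Lemma 3.1 with $S_0$. The new ambiguity group contains $S_0\,\mathrm{diag}(2,1,1)S_0^{-1}$, whose first row is $(2,-1,0)$.

For (b), let the first column of $S$ be the all-ones vector $\mathbf 1$, and let its other columns form a basis of $\{v:\mathbf 1^Tv=0\}$. The new ambiguity group contains

$$S\,\mathrm{diag}(2,1,\dots,1)S^{-1}=I_m+\mathbf 1\mathbf 1^T/m,$$

which has no zero entry. ∎

Consequently, no valid sufficient condition for PARALIND that depends only on the listed data can establish uniqueness in case (a), or any nontrivial partial uniqueness in case (b).

## 4. Examples

The first two examples show that the full scalar rank function already improves on [19]. The third makes Corollary 3.4(a) explicit.

*Example 1.* In [19, Example 2], the weighted sum of the slices is

$$\begin{bmatrix}\alpha_1&0&0\\0&\alpha_2&\alpha_1\\0&0&\alpha_3\end{bmatrix}.$$

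Condition (2.1) fails for the vectors $e_1+e_2,\ e_2,\ e_3$. However, the determinant is $\alpha_1\alpha_2\alpha_3$. If $S\in\mathcal S_{1,1}$, then $S^T$ preserves the union of the three coordinate planes and therefore permutes them. Hence $\mathrm U(1,1)$ holds.

*Example 2.* In [19, Example 3], the weighted sum of the mode-2 slices is

$$\begin{bmatrix}\alpha_1-\alpha_2&0&0\\0&\alpha_3-\alpha_4&0\\0&0&\alpha_5-\alpha_6\\\alpha_2&\alpha_4&\alpha_6\end{bmatrix}.$$

As noted in [19, section 6], the rank conditions of that paper do not give partial uniqueness of $B$ for the groups $\{1,2\},\{3,4\},\{5,6\}$.

The set on which the rank is at most 1 is a union of four subspaces, none contained in another. Three are the coordinate planes of the groups. The fourth is given by $\alpha_1=\alpha_2$, $\alpha_3=\alpha_4$, $\alpha_5=\alpha_6$, and has dimension 3. A nonsingular map that preserves the rank function must therefore permute the three planes. This proves partial uniqueness of $B$.

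*Example 3.* Replacing $\Psi$ by $S_0\Psi$ in (3.1) gives

$$\sum_{i=1}^n\big(a_1\circ b_i\circ c_i+(a_1+a_2)\circ b_i\circ c_{i+1}\big)+a_3\circ b_2\circ c_{n+2}.\tag{4.1}$$

An alternative for (4.1) is

$$\bar A=[\,2a_1\ \ a_2-a_1\ \ a_3\,],\qquad \bar b_i=2^{-i}b_i,\qquad \bar c_i=2^{i-1}c_i\ \ (i\le n+1),\qquad \bar c_{n+2}=4c_{n+2}.$$

So $A$ is unique in (3.1) and not in (4.1). Yet their mode-1 ranks agree for all weights with at most $n-1$ rows, whatever the number of columns. Scalar weights already fail for $n=3$, where there are seven terms.

## 5. Discussion

Under Assumption 1.1, the approach of [18] and [19] can be extended to a necessary and sufficient condition, but weights of bounded size are not enough. Consider all decompositions with $R_2=n\le R_3$, where $n\ge3$. The smallest number of rows that always suffices is exactly $n$. With $n$ rows, the smallest number of columns that always suffices lies between $n-1$ and $q_n\approx\sqrt2\,n$.

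We have not determined the exact number of columns. The counting lemma behind Theorem 2.5 is sharp in general, as shown at the end of Appendix A. A better constant would therefore have to use more of the Kronecker product structure in (1.3).

Our lower bounds are worst-case statements. The example that needs exactly $n$ rows has $R_3=n+2$, and we do not claim that $n$ rows are needed for every core size. Corollary 3.4 does not apply to arguments that use other information, such as the zero pattern of $\Psi$. Finally, Theorem 2.6 identifies the rank information that determines the ambiguity group, but it does not provide an efficient algorithm.

## Appendix A: Proof of Theorem 2.5

We count the solutions of a bilinear system in two ways. The argument was suggested by Krotov's lower bound for subspace trades over finite fields [13]. The threshold $\sqrt{2\nu}$ that appears below also occurs in the theorem of Li and Pan [15] on reflexivity of $\nu$-dimensional spaces of operators.

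In place of cardinality we use the virtual Poincaré polynomial of McCrory and Parusiński [17, Corollary 2.2 and Theorem 2.4]. It assigns to every real algebraic variety $\mathcal X$, and in particular to every Zariski locally closed subset of a real affine space, a polynomial $\beta(\mathcal X)\in\mathbb Z[t]$ with these properties:

- biregularly isomorphic varieties have the same polynomial;
- $\beta(\mathcal X)=\beta(\mathcal Y)+\beta(\mathcal X\setminus\mathcal Y)$ for every closed subvariety $\mathcal Y$;
- $\beta(\mathcal X\times\mathcal Y)=\beta(\mathcal X)\beta(\mathcal Y)$, $\beta(\text{point})=1$, and $\beta(\mathbb R)=t$;
- $\deg\beta(\mathcal X)=\dim\mathcal X$ if $\mathcal X$ is nonempty.

We identify $\mathbb C$ with $\mathbb R^2$, and put $L=\beta(\mathbb F)=t^\ell$, where $\ell=\dim_{\mathbb R}\mathbb F$. We need two consequences.

First, let $M(x)$ be a polynomial matrix with constant nullity $h$ on a locally closed set $\mathcal X$. Then

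$$\beta\{(x,y):x\in\mathcal X,\ M(x)y=0\}=\beta(\mathcal X)L^h.\tag{A.1}$$

To see this, list the minors whose order is the rank of $M(x)$, and partition $\mathcal X$ according to the first nonzero one. Over each part, Cramer's rule identifies the solution set biregularly with the product of that part and $\mathbb F^h$.

Second, if a locally closed set $\mathcal Y\subseteq\mathbb F^\nu$ is invariant under nonzero scalars, then

$$L-1\ \text{ divides }\ \beta(\mathcal Y\setminus\{0\}).\tag{A.2}$$

Indeed, partition the nonzero vectors by the position of their first nonzero entry. Normalizing this entry to 1 splits off a factor $\mathbb F\setminus\{0\}$ from each part.

**Lemma A.1.** *Let $M(x)$ and $M'(x)$ be matrices with $\nu$ columns that depend linearly on $x\in\mathbb F^r$, and let $q$ be a positive integer with $q(q+1)\ge2\nu$. Suppose that*

$$\dim\bigcap_{h=1}^q\ker M(x_h)=\dim\bigcap_{h=1}^q\ker M'(x_h)\quad\text{for all }x_1,\dots,x_q\in\mathbb F^r.\tag{A.3}$$

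*Then $\bigcap_{x\in\mathbb F^r}\ker M(x)$ and $\bigcap_{x\in\mathbb F^r}\ker M'(x)$ have the same dimension.*

*Proof.* For $0\le i\le r$, let $\mathcal Y_i$ be the set of $y\in\mathbb F^\nu$ for which the linear map $x\mapsto M(x)y$ has rank $i$. For $0\le k\le q$, let

$$\mathcal I_k=\{(x_1,\dots,x_k,y):\ M(x_1)y=\dots=M(x_k)y=0\}.$$

Define $\mathcal Y_i'$ and $\mathcal I_k'$ from $M'$ in the same way.

Setting some of the vectors to zero shows that (A.3) also holds for $k$ vectors. Partition $(\mathbb F^r)^k$ by the common dimension of the two kernels and apply (A.1). This gives $\beta(\mathcal I_k)=\beta(\mathcal I'_k)$.

On the other hand, for $y\in\mathcal Y_i$ the admissible $(x_1,\dots,x_k)$ form a linear space of dimension $k(r-i)$. By (A.1),

$$\beta(\mathcal I_k)=\sum_{i=0}^r\beta(\mathcal Y_i)L^{k(r-i)},$$

and likewise for $\mathcal I'_k$. Put $\delta_i=\beta(\mathcal Y_i)-\beta(\mathcal Y_i')$. It follows that

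$$D(z)=\sum_{i=0}^r\delta_iz^{r-i}\in\mathbb Z[t][z]$$

vanishes at $1,L,\dots,L^q$. These are distinct elements of the integral domain $\mathbb Z[t]$. Hence $\prod_{k=0}^q(z-L^k)$ divides $D(z)$ in $\mathbb Z[t][z]$.

Suppose $D\ne0$, and let $\delta_i$ be the coefficient of the lowest power of $z$ that occurs in $D$. It is divisible by the constant term of the product, which is $\pm L^{q(q+1)/2}$. By (A.2) it is also divisible by $L-1$, because the zero vector lies in both $\mathcal Y_0$ and $\mathcal Y_0'$ and its contribution cancels. The two divisors are coprime, so

$$\deg\delta_i\ge\ell\big(q(q+1)/2+1\big)>\ell\nu.$$

This is impossible, since $\mathcal Y_i$ and $\mathcal Y_i'$ have real dimension at most $\ell\nu$.

Thus $D=0$, and in particular $\beta(\mathcal Y_0)=\beta(\mathcal Y'_0)$. The sets $\mathcal Y_0$ and $\mathcal Y_0'$ are the two linear spaces in the conclusion, so their dimensions agree. ∎

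*Proof of Theorem 2.5.* For weights $W$ with $n$ rows, the identity $(H_j\otimes W_j)^T\operatorname{vec}Y=\operatorname{vec}(W_j^TYH_j)$ gives

$$n^2-\rho_H(W)=\dim\Big\{Y\in\mathbb F^{n\times n}:\ \sum_jW_j^TYH_j=0\Big\}.\tag{A.4}$$

Fix weights $W$ of size $n\times r$, with $r$ arbitrary. For $x\in\mathbb F^r$, let $M(x)$ be the matrix of the linear map $Y\mapsto\sum_j(W_jx)^TYH_j$. It has $\nu=n^2$ columns. Define $M'(x)$ from $H'$ in the same way.

Let $X=[x_1\ \dots\ x_{q_n}]$. By (A.4), the common kernel of the $M(x_h)$ has dimension $n^2-\rho_H(W_1X,\dots,W_mX)$. The weights $W_jX$ have size $n\times q_n$, so (A.3) holds by hypothesis. Lemma A.1 and (A.4) now give $\rho_H(W)=\rho_{H'}(W)$. Take $r=mn$ and apply Theorem 2.4. ∎

The bound on $q$ in Lemma A.1 is best possible when $\nu=r(r+1)/2$. We adapt an example familiar from operator reflexivity. Let $y$ range over the upper triangular $r\times r$ matrices, and put

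$$M(x)y=yx,\qquad M'(x)y=\big(y-\tfrac1r\operatorname{tr}(y)I_r\big)x.$$

Given $x_1,\dots,x_{r-1}$, choose $u\ne0$ with all $u^Tx_h=0$, and let $u_i$ be its first nonzero entry. The matrix $e_iu^T$ is upper triangular, has nonzero trace, and annihilates every $x_h$. Evaluation at these vectors therefore has the same image on all upper triangular matrices as on those of trace zero. So (A.3) holds with $q=r-1$, while the two common kernels have dimensions 0 and 1.

## Appendix B: Proof of Theorem 3.2

Let $\mathcal P_k$ be the space of forms of degree $k$ in $x,y$, with ordered basis $x^k,x^{k-1}y,\dots,y^k$. Identify $\mathbb F^n$ with $\mathcal P_{n-1}$, and $\mathbb F^{n+2}$ with $\mathcal P_n\oplus\mathbb F$. For a linear functional $\mu$ on $\mathcal P_{n-1}$, define a triple $H(\mu)$ by

$$H_1(\mu)^Tf=(xf,0),\qquad H_2(\mu)^Tf=(yf,0),\qquad H_3(\mu)^Tf=(0,\mu(f)).$$

Let $\lambda_0(f)$ and $\lambda(f)$ be the coefficients of $x^{n-1}$ and $x^{n-2}y$ in $f$. The slices of (3.1) are $H=H(\lambda)$. Scaling the last coordinate shows that $H(c\mu)\sim H(\mu)$ for $c\ne0$.

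Let $S$ be nonsingular and block diagonal, with blocks of orders 2 and 1. Let $\sigma$ be the substitution $x\mapsto s_{11}x+s_{12}y$, $y\mapsto s_{21}x+s_{22}y$. Then $(\sigma^{-1}\oplus1)(S\cdot H)_i^T\sigma=H_i(s_{33}\,\lambda\circ\sigma)^T$ for $i=1,2,3$. Hence

$$S\cdot H\sim H(\lambda\circ\sigma).\tag{B.1}$$

If $S$ is diagonal, then $\lambda\circ\sigma$ is a nonzero multiple of $\lambda$. This proves (i).

For $p\times q$ weights $W$, let

$$\mathcal K_k=\{f\in\mathcal P_k^{\,p}:\ (xW_1^T+yW_2^T)f=0\}.$$

The transpose of $\sum_jH_j(\mu)\otimes W_j$ sends $f\in\mathcal P_{n-1}^{\,p}$ to $\big((xW_1^T+yW_2^T)f,\ W_3^T\mu(f)\big)$, where $\mu$ acts entrywise. Therefore

$$\rho_{H(\mu)}(W)=np-\dim\mathcal K_{n-1}+\dim W_3^T\mu(\mathcal K_{n-1}).\tag{B.2}$$

*Proof of* (ii). By the Kronecker canonical form [10, Chapter XII], the $q\times p$ pencil $xW_1^T+yW_2^T$ is equivalent over $\mathbb F$ to a direct sum of bidiagonal blocks of sizes $k\times(k+1)$, $k\ge0$, and a pencil with full column rank over $\mathbb F(x,y)$. The polynomial null vectors of a bidiagonal block are the polynomial multiples of a single vector, whose entries are the monomials of degree $k$ up to sign.

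Each such block has $k\le\min(p-1,q)$, which is at most $n-2$ under the hypothesis of (ii). So the null vectors are generated in degrees at most $n-2$, and

$$\mathcal K_{n-1}=x\mathcal K_{n-2}+y\mathcal K_{n-2}.\tag{B.3}$$

For $g,h\in\mathcal K_{n-2}$ and $c\in\mathbb F$, comparing coefficients gives

$$(\lambda+c\lambda_0)(xg+yh)=\lambda\big(xg+y(h+cg)\big).$$

The map $(g,h)\mapsto(g,h+cg)$ is a bijection of $\mathcal K_{n-2}\times\mathcal K_{n-2}$. By (B.3), the functionals $\lambda+c\lambda_0$ and $\lambda$ thus map $\mathcal K_{n-1}$ onto the same subspace of $\mathbb F^p$. By (B.2), they give the same rank.

For $S_0$, the substitution is $x\mapsto x+y$, $y\mapsto y$, and $\lambda\circ\sigma=\lambda+(n-1)\lambda_0$. Now (B.1) and (2.2) give $S_0\in\mathcal S_{p,q}$.

*Proof of* (iii). Let $S\in\mathcal S_{n,n-1}$. Then $H$ and $S\cdot H$ have equal ranks on all weights of size at most $n\times(n-1)$. We use three choices of weights.

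First, $(S\cdot H)_3$ has rank 1. Since $d_1H_1+d_2H_2+d_3H_3$ has rank $n$ unless $d_1=d_2=0$, we get $s_{31}=s_{32}=0$. The forms $l_i=s_{i1}x+s_{i2}y$, $i=1,2$, are therefore linearly independent.

Second, take the $2\times1$ weights $(e_1,e_2,0)$. They show that the sum of the images of $(S\cdot H)_1^T$ and $(S\cdot H)_2^T$ has dimension $n+1$. This sum projects onto $\mathcal P_n$, which also has dimension $n+1$, so it does not contain $(0,1)$. Put $l=s_{13}l_2-s_{23}l_1$. For every $g\in\mathcal P_{n-2}$, the sum contains

$$(S\cdot H)_1^T(l_2g)-(S\cdot H)_2^T(l_1g)=(0,\lambda(lg)).$$

Hence $\lambda(lg)=0$. Taking $g=x^{n-2}$ and $g=x^{n-3}y$ gives $l=0$. So $s_{13}=s_{23}=0$, and (B.1) applies.

Third, choose $W_1,W_2$ of size $n\times(n-1)$ such that $(xW_1^T+yW_2^T)f$ has entries $yf_i-xf_{i+1}$, $i=1,\dots,n-1$. Then $\mathcal K_{n-1}$ is spanned by $f^*=(x^{n-1},x^{n-2}y,\dots,y^{n-1})^T$. Let $W_3=ue_1^T$ with $u\in\mathbb F^n$. The last term of (B.2) is 0 if $\mu(u^Tf^*)=0$, and 1 otherwise. As $u$ varies, $u^Tf^*$ runs through $\mathcal P_{n-1}$. Hence $\lambda\circ\sigma$ and $\lambda$ have the same kernel, so $\lambda\circ\sigma=c\lambda$ with $c\ne0$.

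Evaluating this identity at $(vx+wy)^{n-1}$ gives

$$(s_{11}v+s_{21}w)^{n-2}(s_{12}v+s_{22}w)=c\,v^{n-2}w\qquad\text{for all }v,w\in\mathbb F.$$

By unique factorization, each of the two linear forms on the left is a multiple of $v$ or of $w$. Since $S$ is nonsingular, it is monomial. ∎

## Appendix C: Proof of Theorem 3.3

We take two tuples $U$ and $V$, each with ambiguity group $GL_m(\mathbb F)$, and couple them by one rank-1 term. The choice of $U$ comes from Auslander–Reiten theory [3], and Lemma C.2 below is an instance of the Auslander–Reiten formula. We prove everything that we use directly.

### C.1. The construction

Now let $\mathcal P_k$ be the space of forms of degree $k$ in $x=(x_1,\dots,x_m)^T$. Its dimension is $\pi_k=\binom{k+m-1}{m-1}$. Fix $d\ge1$, and let

$$\mathcal K=\{k\in\mathcal P_d^{\,m}:\ x^Tk=0\},\qquad \kappa=\dim\mathcal K=m\pi_d-\pi_{d+1}.$$

Let $Z_j:\mathcal K\to\mathcal P_d$ select the $j$th entry. The space $\mathcal K$ is spanned by the vectors

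$$g\,(x_je_i-x_ie_j),\qquad g\in\mathcal P_{d-1},\quad i\ne j.\tag{C.1}$$

Indeed, $x^Tk=0$ says that for each monomial $\omega$ of degree $d+1$, the coefficients in $k$ of the vectors $(\omega/x_i)e_i$, with $x_i$ dividing $\omega$, sum to zero.

Regard $\mathcal K^m$ as the space of $m\times m$ matrices whose columns lie in $\mathcal K$. The trace maps $\mathcal K^m$ onto $\mathcal P_d$, since placing (C.1) in column $i$ of an otherwise zero matrix gives trace $gx_j$. Let $\mathcal N$ be the kernel of the trace. Define

$$U_j:\mathcal N\to\mathcal K,\quad N\mapsto Ne_j,\qquad\qquad V_j:\mathcal P_{d+m}\to\mathcal P_{d+m+1},\quad g\mapsto x_jg.$$

For any $m$-tuple $E$ of linear maps $E_j:\mathcal P_{d+m}\to\mathcal K$, put

$$H_j(E)=\begin{bmatrix}U_j&E_j\\0&V_j\end{bmatrix}.\tag{C.2}$$

After a choice of real bases, these are matrices of size $R_2\times R_3$, where

$$R_2=\kappa+\pi_{d+m+1},\qquad R_3=m\kappa-\pi_d+\pi_{d+m}.\tag{C.3}$$

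The three unfoldings of this core have full rank, for the following reasons. The slices are linearly independent because the $V_j$ are. Their common kernel is zero because this holds for $U$ and for $V$. Since $m\ge3$, each vector $k$ in (C.1) has a zero entry, say $k_j=0$. Then $ke_j^T\in\mathcal N$ and $U_j(ke_j^T)=k$, so the images of the $U_j$ span $\mathcal K$. The images of the $V_j$ span $\mathcal P_{d+m+1}$. Hence the images of the slices span the whole target space.

### C.2. Equivalence of the tuples (C.2)

**Lemma C.1.** *Let $a\ge1$ and $b\ge0$. Let $\varphi:\mathcal P_a\to\mathcal P_{a+b}$ be linear, with $x_i\varphi(x_jg)=x_j\varphi(x_ig)$ for all $i,j$ and all $g\in\mathcal P_{a-1}$. Then $\varphi$ is multiplication by some $f\in\mathcal P_b$.*

*Proof.* For a monomial $\omega$ of degree $a$, the rational function $\varphi(\omega)/\omega$ does not change when one variable in $\omega$ is replaced by another. So it equals the same function $f$ for all $\omega$. Both $x_1^af$ and $x_2^af$ lie in $\mathcal P_{a+b}$, which forces $f\in\mathcal P_b$. ∎

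**Lemma C.2.** *Let $b\ge0$. Linear maps $T_j:\mathcal K\to\mathcal P_{d+b}$ satisfy*

$$\sum_jT_jU_j=0\qquad\text{and}\qquad\sum_jx_jT_j=0\tag{C.4}$$

*if and only if there is $f\in\mathcal P_b$ with $T_j=fZ_j$ for all $j$.*

*Proof.* The maps $fZ_j$ satisfy (C.4) by the definitions of $\mathcal N$ and $\mathcal K$.

Conversely, the first equation says that the map $N\mapsto\sum_jT_j(Ne_j)$ on $\mathcal K^m$ vanishes on the kernel of the trace. Hence it equals $\varphi\circ\operatorname{tr}$ for a linear map $\varphi:\mathcal P_d\to\mathcal P_{d+b}$. Taking $N=ke_j^T$ gives $T_j=\varphi Z_j$. The second equation, applied to (C.1), is the hypothesis of Lemma C.1. ∎

To each $E$ we attach the linear functional

$$\lambda_E(f)=\sum_j\operatorname{tr}\big(E_j\circ(fZ_j)\big),\qquad f\in\mathcal P_m,$$

where the traces are those of linear operators on $\mathcal K$.

**Lemma C.3.** *We have $H(E)\sim H(E')$ if and only if $\lambda_{E'}=c\lambda_E$ for some $c\ne0$.*

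*Proof.* Let $\mathcal B$ be the space of tuples $(U_jX+YV_j)_j$, where $X:\mathcal P_{d+m}\to\mathcal N$ and $Y:\mathcal P_{d+m+1}\to\mathcal K$ are linear. Under the nondegenerate pairing $\sum_j\operatorname{tr}(E_jT_j)$, the annihilator of $\mathcal B$ is the solution space of (C.4) with $b=m$. By Lemma C.2,

$$E\in\mathcal B\quad\text{if and only if}\quad\lambda_E=0.\tag{C.5}$$

Block row and column operations on (C.2) can multiply $E$ by any nonzero scalar and add any element of $\mathcal B$ to it. Together with (C.5), this proves sufficiency.

For necessity, let $PH_j(E)=H_j(E')Q$ for all $j$, with $P,Q$ nonsingular and partitioned as in (C.2). We compare the four blocks.

The lower left block reads $P_{21}U_j=V_jQ_{21}$. Take $k$ as in (C.1), choose $j$ with $k_j=0$, and put $N=ke_j^T\in\mathcal N$. For $i\ne j$ we have $U_iN=0$, so $x_iQ_{21}N=0$. Thus $Q_{21}N=0$ and $P_{21}k=x_jQ_{21}N=0$. These vectors $k$ span $\mathcal K$, so $P_{21}=0$. Since $V_j$ is injective, also $Q_{21}=0$.

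The lower right block now reads $P_{22}V_j=V_jQ_{22}$. Hence $x_iQ_{22}(x_jg)=P_{22}(x_ix_jg)=x_jQ_{22}(x_ig)$. By Lemma C.1, $Q_{22}$ is a scalar $c_2$.

The upper left block reads $P_{11}U_j=U_jQ_{11}$. Hence the maps $Z_jP_{11}$ satisfy (C.4) with $b=0$. By Lemma C.2, $P_{11}$ is a scalar $c_1$. Both scalars are nonzero, because $P$ and $Q$ are nonsingular and block triangular.

Finally, the upper right block gives $c_1E_j-c_2E_j'=U_jQ_{12}-P_{12}V_j$. By (C.5), $c_1\lambda_E=c_2\lambda_{E'}$. ∎

**Lemma C.4.** *Let $S\in GL_m(\mathbb F)$, and let $\sigma$ be the substitution $x\mapsto Sx$. For every $E$ there is a tuple $E^S$ with $S\cdot H(E)\sim H(E^S)$ and $\lambda_{E^S}=\lambda_E\circ\sigma$.*

*Proof.* Let $\sigma$ act entrywise, and define

$$\alpha k=S^T\sigma(k),\qquad \gamma N=S^T\sigma(N)S^{-T}.$$

Since $x^T\alpha k=\sigma(x^Tk)$ and $\operatorname{tr}(\gamma N)=\sigma(\operatorname{tr}N)$, these are automorphisms of $\mathcal K$ and $\mathcal N$. The definitions give

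$$(S\cdot U)_i\,\gamma=\alpha U_i,\qquad (S\cdot V)_i\,\sigma=\sigma V_i,\qquad Z_j\alpha=\sum_is_{ij}\,\sigma Z_i.$$

By the first two identities, $S\cdot H(E)\sim H(E^S)$ with $E^S_i=\alpha^{-1}(S\cdot E)_i\,\sigma$. By the third,

$$\lambda_{E^S}(f)=\sum_{i,j}s_{ij}\operatorname{tr}\big(\alpha^{-1}E_j\circ(\sigma(f)\,\sigma Z_i)\big)=\sum_j\operatorname{tr}\big(\alpha^{-1}E_j\circ(\sigma(f)Z_j)\,\alpha\big)=\lambda_E(\sigma f).\qquad∎$$

### C.3. Small weights do not detect the coupling

**Lemma C.5.** *For $p\times q$ weights with $p<\kappa$, we have $\rho_{H(E)}(W)=\rho_U(W)+\rho_V(W)$ for every $E$.*

*Proof.* By the block triangular form, it suffices to show that $\sum_jE_j\otimes W_j$ maps the kernel of $\sum_jV_j\otimes W_j$ into the image of $\sum_jU_j\otimes W_j$.

An element of this kernel is a linear map $X:\mathbb F^q\to\mathcal P_{d+m}$ with $\sum_jV_jXW_j^T=0$. Under the trace pairing, a functional that vanishes on this image is a linear map $Y:\mathcal K\to\mathbb F^p$ with $\sum_jW_j^TYU_j=0$. We must show that $\sum_j\operatorname{tr}(YE_jXW_j^T)=0$ for all such $X$ and $Y$.

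The maps $T_j=XW_j^TY$ satisfy (C.4), so $T_j=fZ_j$ for some $f\in\mathcal P_m$. Since $p<\kappa$, there is a nonzero $k\in\mathcal K$ with $Yk=0$. Then $fk_j=T_jk=0$ for all $j$, which forces $f=0$. Hence all $T_j$ vanish, and

$$\sum_j\operatorname{tr}(YE_jXW_j^T)=\sum_j\operatorname{tr}(E_jT_j)=0.\qquad∎$$

### C.4. Completion of the proof

Let $k^*=(x_2^d,\,-x_1x_2^{d-1},\,0,\dots,0)^T\in\mathcal K$. For $g\in\mathcal P_{d+m}$, let $\theta(g)$ be the coefficient of the monomial $(x_1\cdots x_m)\,x_2^d$. Choose

$$E_1g=\theta(g)\,k^*,\qquad E_2=\dots=E_m=0.$$

Then $\lambda_E(f)=\theta(fx_2^d)$ is the coefficient of $x_1\cdots x_m$ in $f$.

Write the core with slices $H(0)$ as a sum of nonzero real rank-1 terms, for instance one for each nonzero entry. Add the single rank-1 term given by $E$. The vectors in these terms are the columns of $\Psi,\Phi,\Omega$. With any $A,B,C$ of full column rank, Assumption 1.1 holds by section C.1, both with and without the last term.

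By Lemmas C.3 and C.4, $S\in\mathcal S$ if and only if $\lambda_E\circ\sigma=c\lambda_E$ for some $c\ne0$. Every monomial matrix has this property. Conversely, evaluating the identity at $(v^Tx)^m$ gives

$$\prod_j(S^Tv)_j=c\prod_jv_j\qquad\text{for all }v\in\mathbb F^m.$$

By unique factorization, $S$ is monomial. This proves (i).

Let $p<\kappa$, and let $q$ be arbitrary. By Lemmas C.4 and C.5, the tuples $S\cdot H(E)$, $H(E)$, and $H(0)$ have the same ranks on $p\times q$ weights, for every nonsingular $S$. Thus $\mathcal S_{p,q}=GL_m(\mathbb F)$. Since the functional attached to $E=0$ is zero, Lemmas C.3 and C.4 show that $H(0)$ has ambiguity group $GL_m(\mathbb F)$.

It remains to compare $\kappa$ with $n=R_2$. Fix $m$ and let $d\to\infty$. Then $\pi_{d+i}/\pi_d\to1$ for each fixed $i$, and (C.3) gives

$$\kappa/\pi_d\to m-1,\qquad R_2/\pi_d\to m,\qquad R_3/\pi_d\to m(m-1).$$

Since $m\ge3$, all sufficiently large $d$ satisfy $R_2\le R_3$ and $\kappa>(1-1/m-\varepsilon)R_2$. This proves (ii) and (iii). ∎
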